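# Benchmark Precision Determines Error Inequality in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elzayn and Fish showed that firms buying training data give small groups worse error guarantees, and that competition does not close the gap. Their firms train a separate model for each group. We ask what happens when firms may pool data, buy it adaptively, and use any learning algorithm. For large finite model classes with a common best model, and for general bounded losses, we determine exactly which vectors of group guarantees a budget can buy. The answer depends on how precisely each group's *irreducible* error is known. If nothing is known, the cost is the sum of the single-group costs, so transfer learning saves nothing. If it is known exactly, the cost is their maximum. If it is known to within $w$, then every efficient firm gives every group, up to an additive $w$, the guarantee it would get if the *entire* budget were spent on it. This holds for any group sizes and any number of competitors, and the gap $w$ is attained under both monopoly and competition. Consequently, publishing sufficiently precise benchmarks can serve every group, and the firm, better than mandating equal errors.

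## 1 Introduction

Machine-learned models often perform worse for some groups than for others. Part of such a gap may be irreducible noise, and part can be removed with more data [5]. Elzayn and Fish [7] gave an economic explanation for why the second part persists. If an excess error guarantee $\epsilon_g$ for group $g$ costs $\gamma_g/\epsilon_g^q$, and these costs add across groups, then a monopolist's error ratio between two groups grows as the $1/(q+1)$ power of their size ratio. Under competition the exponent can rise to $1/q$.

The additive cost comes from an assumption: data about one group is never used for another. Later work on data markets keeps this assumption and leaves transfer as an open issue [4]. Yet in collaborative learning, serving $k$ groups can cost little more than serving one [3, 9, 13, 17]. Is error inequality forced by economic incentives, or would better learning algorithms remove it?

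Bounds that hold up to constant factors cannot answer this. A firm responds to the *marginal* cost of a small group's guarantee, which may be a tiny fraction of its budget. We therefore determine the cost function exactly, in the limit of large models (Theorem 1). It turns on whether the firm has a *benchmark*, meaning an interval known to contain each group's best achievable risk. Without benchmarks, the additive cost of [7] is optimal even when one model is best for every group. With benchmarks of width $w$, market power can move a group's guarantee by at most $w$ at any given budget (Theorem 2). We then apply these results to monopoly, competition and regulation.

The closest earlier work is by Hanashiro, Shetty and Jaillet [11], who identified certification against an unknown optimum as an obstacle to learning from several distributions. For classes of VC dimension $d$ under bounded label noise, they show that competing with unknown Bayes errors requires $\Omega(k\sqrt d/\epsilon)$ samples, while competing with known noise bounds has an overhead additive in $k$. Their setting differs from ours, and they do not treat partial knowledge, unequal targets, prices or exact costs. That verification can be nearly as hard as learning was shown in [8], and single-group rates for finite classes are studied in [1]. Our proofs use Vovk's aggregating algorithm [16], Blackwell's approachability [2], Chernoff's method of sampling against several alternatives [6], and the soft-covering idea from information theory [10].

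## 2 Modeling Framework

There are $k$ groups. Group $g$ has a distribution $\mathcal D_g$ over features $x$ and labels $y$, and one draw from it costs $c_g>0$. We take distributions to be discrete to avoid questions of measurability. Labels lie in a finite set and predictions in a compact set $\mathcal A$. The loss $\ell(a,y)$ is continuous, with $\min_a\ell(a,y)=0$ for each $y$. A model $f$ maps features to possibly randomized predictions and has risk $R_g(f)=E_{\mathcal D_g}\ell(f(x),y)$.

For a label distribution $\pi$, let
$$U(\pi)=\min_aE_{y\sim\pi}\ell(a,y),\qquad \bar u=\max_\pi U(\pi).$$
By the minimax theorem, risk $\bar u$ is achievable with no data.

The firm has a hypothesis class $\mathcal H$ with $\ln|\mathcal H|\le b$, so $b$ measures the size of its models. We assume that some unknown $f^*\in\mathcal H$ minimizes every $R_g$ over $\mathcal H$. The distributions are otherwise unrelated. The *excess error* of $f$ on group $g$ is $R_g(f)-R_g(f^*)$. The firm knows **benchmarks**
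$$R_g(f^*)\in[l_g,r_g]\subseteq[0,\bar u],\qquad\text{of width } w_g=r_g-l_g .$$
A benchmark is *exact* if $w_g=0$ and *vacuous* if $r_g=\bar u$.

A *policy* buys examples one at a time, choosing each group in light of everything seen so far. It then outputs one model per group, not necessarily from $\mathcal H$. Fix a failure probability $0<\delta<1/k$.

**Definition.** A vector $\epsilon\ge0$ is *attainable with budget $B>0$* if the following holds for every $\alpha>0$ and all large $b$. For every such class $\mathcal H$, some policy never spends more than $(B+\alpha)b$ and, for all distributions as above, gives every group $g$ excess error at most $\epsilon_g+\alpha$ with probability at least $1-\delta$.

As in [7], firms commit to their spending, and consumers respond to worst-case guarantees that depend only on model complexity. Firm $i$ chooses a budget $B_i$ and an attainable $\epsilon_i$ to maximize
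$$\sum_g\mu_gD_{gi}(\epsilon_{gi},\epsilon_{g,-i})-B_i. \tag{1}$$
Here $\mu_g>0$ is the size of group $g$, in units of $b$, and $D_{gi}$ is the firm's share of that group.

## 3 The Cost of Guarantees

A *source* $P$ is a joint law of a finite-valued context $Z$ and a label $Y$. Write $U(Y\mid Z)$ for the least expected loss of a prediction based on $Z$, and put $u(P)=U(Y\mid Z)$. The information needed to lower this risk to $d\ge0$ is
$$I_P(d)=\inf\{I(S;Y\mid Z):\ U(Y\mid Z,S)\le d\},$$
where $S$ ranges over finite-valued signals and $I$ is mutual information in nats. This is the conditional rate-distortion function [14], the inverse of Stratonovich's value of information [15]. It is finite, convex and nonincreasing, hence continuous for $d>0$, and it vanishes for $d\ge u(P)$.

For $p\in[0,1]$, define
$$\Psi_g(p,\epsilon)=\inf_{P:\ u(P)>l_g+\epsilon}\Big[\,p\,I_P\big(\min\{u(P)-\epsilon,\,r_g\}\big)+(1-p)\,I_P(r_g)\Big], \tag{2}$$
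with $\inf\emptyset=\infty$. This is nondecreasing in both arguments. All proofs are in the appendix.

**Theorem 1 (Attainable Guarantees).** *A vector $\epsilon$ is attainable with budget $B$ if and only if there is a probability vector $p$ such that*
$$B\,\Psi_g(p_g,\epsilon_g)\ge c_g\qquad\text{for every group } g. \tag{3}$$
*The condition is already necessary for the class of coordinate projections on $\mathcal A^{\lfloor e^b\rfloor}$, even when $f^*$ is Bayes optimal for every group.*

To read (2), suppose the firm's risk on group $g$ has stalled at $u(P)$. It must rule out that some model does better by $\epsilon$. The first term measures the evidence on this question supplied by one example from $g$. The second measures the evidence that the same example supplies for the *other* groups. This spillover exists only when the benchmark proves that $g$ still has something to teach.

Let $C_g(\epsilon)=c_g/\Psi_g(1,\epsilon)$ be the cost of serving group $g$ alone.

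**Corollary 1 (Sum or Maximum).** *With vacuous benchmarks, $\epsilon$ is attainable if and only if $B\ge\sum_gC_g(\epsilon_g)$. With exact benchmarks, it is attainable if and only if $B\ge\max_gC_g(\epsilon_g)$.*

Now let $e_g(B)=\min\{\epsilon\ge 0:C_g(\epsilon)\le B\}$ be the guarantee that group $g$ would get if it were the firm's only customer. Call an attainable vector *efficient* if no guarantee can be improved at the same budget without worsening another.

**Theorem 2 (Inequality in Any Market).** *If $\epsilon$ is efficient with budget $B$, then for every group $g$,*
$$e_g(B)\le\epsilon_g\le e_g(B)+w_g .$$
*If each firm's demand is strictly decreasing in its own guarantee, these bounds hold almost surely for every firm in every pure, mixed or correlated equilibrium. In particular, two groups with the same data price and the same benchmark of width $w$ receive guarantees from that firm that differ by at most $w$.*

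Group sizes and market structure still determine how much a firm spends. Up to $w_g$, they no longer determine who benefits.

The next lemma evaluates $\Psi$ for two standard losses on binary labels. Let $H$ denote entropy, and let $\kappa(s)=\ln2-H(\frac12-s)=2s^2+O(s^4)$. By *log loss* we mean $\ell(a,y)=\ln\frac{1-\tau}{a(y)}$, with predicted probabilities restricted to $[\tau,1-\tau]$ for a fixed $\tau\in(0,\frac12)$.

**Lemma 1.** *(a) For zero-one loss, the minimum of $I_P(d)$ over sources with $u(P)=u>0$ is $2u\,\kappa\big((u-d)_+/(2u)\big)$, and one source attains it for all $d$. With benchmark $[0,\frac12]$, this gives $\Psi_g(p,\epsilon)=p\,\kappa(\epsilon)$ for $\epsilon<\frac12$.*

*(b) For log loss with $l_g\ge U(\tau)$ and $\epsilon<\bar u-l_g$,*
$$\Psi_g(p,\epsilon)=p\epsilon+(1-p)(\epsilon-w_g)_+ .$$

Without benchmarks, the cost is therefore $\sum_gc_g/\kappa(\epsilon_g)\approx\sum_g c_g/(2\epsilon_g^2)$ for classification and $\sum_gc_g/\epsilon_g$ for log loss. These are the cost functions of [7] for $q=2$ and $q=1$, now derived without forbidding transfer.

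For explicit solutions we use the *log-loss market*: log loss, $k\ge2$ groups, a common price $c$, and benchmarks of common width $w$ with $U(\tau)\le l_g<\bar u$. A choice is *interior* if every group's guarantee is better than the free guarantee $\bar u-l_g$. With $e=c/B$, condition (3) becomes
$$\epsilon_g\ge\min\{\,e/p_g,\ \ e+(1-p_g)w\,\}\qquad\text{for every }g. \tag{4}$$
This condition is always sufficient, and it is necessary for interior choices.

## 4 Monopoly

Consider one firm facing linear demand $D_g=\alpha_g-\beta_g\epsilon_g$. Let $m_g=\mu_g\beta_g$ be the market power of group $g$, ordered so that $m_1>m_2\ge\dots\ge m_k>0$, and let $m=\sum_gm_g$. The firm minimizes $\sum_gm_g\epsilon_g+B$.

Two reference points describe its choice. The solution of [7] is $\epsilon_g^0=\sqrt{c/m_g}$. The guarantee the firm would offer if all consumers formed one group is $e_0=\sqrt{c/m}$.

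**Theorem 3 (Monopoly Inequality).** *In the log-loss market, every interior optimum $\epsilon^M$ satisfies the following.*

1. *For every $w$ and $g$, $\epsilon^M_g\le2\epsilon_g^0$.*
2. *If $w\ge2\epsilon_k^0$, then $\epsilon^M=\epsilon^0$.*
3. *If $w\le e_0/2$, then $\epsilon^M_1=e_0$ and $\epsilon^M_g=e_0+w$ for every $g\ge2$.*

With coarse benchmarks, the error ratio is $\sqrt{m_1/m_g}$, exactly as in [7]. With fine benchmarks, it is $1+w/e_0$ however small group $g$ is. Part 3 also shows that Theorem 2 cannot be improved.

## 5 Competition

Theorem 2 limits inequality under competition as well. We now show that rivalry need not reduce it any further. Let two or more firms face the proportional demand of [7], in which $D_{gi}=\epsilon_{gi}^{-\rho_g}/\sum_j\epsilon_{gj}^{-\rho_g}$.

**Theorem 4 (Inequality Under Proportional Demand).** *In the log-loss market, suppose that $0<\rho_g\le1$ for all $g$ and that $w\le c/\sum_g\mu_g$. Then every interior best response, to any pure or mixed strategies of the rivals, guarantees $c/B_i$ to one group and $c/B_i+w$ to all the others.*

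Thus, with fine benchmarks, competing firms offer exactly the same gap as a monopolist.

## 6 Regulation

Elzayn and Fish consider mandates for equal errors and for absolute error bounds. Benchmarks lower the price of both, and can also take their place.

**Theorem 5 (Price of Fairness).** *Consider a monopolist facing linear demand.*

1. *For any loss, if all groups have the same data price and the same benchmark of width $w$, requiring equal guarantees lowers profit by at most $mw$.*
2. *In the log-loss market, guaranteeing an interior level $\chi>0$ to all groups costs exactly*
$$\frac{kc}{\chi+(k-1)(\chi-w)_+}.$$
3. *In the log-loss market, let $w\le(\sqrt2-1)e_0$ and suppose all optima are interior. Compare the unregulated outcome with the outcome under vacuous benchmarks, with or without an equal-guarantee mandate. In the former, every group's guarantee is at least as good and profit is at least as high.*

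Part 2 has a threshold at $w=\chi$. Above it, the mandate costs $kc/\chi$. Below it, the cost is at most $c/(\chi-w)$ for every $k$. Part 3 gives a regulator an option that no party has reason to oppose on grounds of accuracy or profit.

## 7 Discussion

In this model, no learning algorithm removes the incentive identified by Elzayn and Fish, but information about irreducible error does. That information cannot in general be extracted cheaply from ordinary examples, since this would contradict Corollary 1. It may be available elsewhere. For instance, Bayes error can be estimated from soft labels without training a model [12].

Our results have limits. They concern worst-case guarantees and budgets, with $k$ fixed and $b$ large, and our policy is not computationally efficient. They assume a common best model, although the policy competes with any $f^*\in\mathcal H$ whose risks lie in the benchmarks. A particular class may admit better guarantees than its size implies, and Appendix A.1 gives a weaker result that covers arbitrary classes. Finally, benchmarks do not remove inequality caused by data prices: under log loss, interior stand-alone guarantees are $e_g(B)=c_g/B$. Groups whose data is expensive need a different remedy.

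## A Appendix

### A.1 Additional Models of Learning

Consider two groups $A$ and $B$ with unit prices, and any class with a common best model. Suppose a learner, given $M$ draws from any mixture of the groups, has excess error at most $(\gamma/M)^{1/q}$ on that mixture with probability $1-\delta$, where $q\ge1$. This covers VC classes.

**Proposition 1.** *Suppose group $B$ has an exact benchmark. Fix $\epsilon>0$ and $0<\sigma\le\frac14$, and let $M=\gamma/\epsilon^q$. As $\gamma\to\infty$, the guarantees $(\epsilon,2\epsilon/\sigma)$ can be met with probability $1-4\delta-o(1)$ using $(1+4\sigma^{q+1}+o(1))M$ examples.*

*Proof.* Put $s=\sigma^q$ and $\omega=4\sigma s\le s$. Train on $\lceil(1-s)M\rceil$ draws from the mixture with weight $\omega$ on $B$. The excess error on the mixture is at most $(1+2s)\epsilon$. A test whose size does not depend on $\gamma$ certifies either that the excess error on $B$ is at most $2\epsilon/\sigma$, or that it is at least $\epsilon/\sigma$.

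In the first case, keep the model for $B$, extend the sample from $A$ to $\lceil M\rceil$ examples, and train on these for $A$. The total is at most $(1+\omega+o(1))M$, with probability $1-o(1)$.

In the second case, the excess error on $A$ is at most $(1+2s-4s)\epsilon/(1-\omega)\le\epsilon$. Keep the model for $A$ and train for $B$ on $\lceil sM\rceil$ fresh examples. The total is $(1+o(1))M$.

A union bound over the test and the three possible training runs finishes the proof. □

Suppose now that a monopolist's cost, per unit of $\gamma$, is at least $\epsilon_A^{-q}$, and that it can use either this policy or separate training. Let $m_A\ge m_B$. Comparing its optimum with separate training at error $m_A^{-1/(q+1)}$ gives $\epsilon_A^{-q}\le4m_A^{q/(q+1)}$, so $\epsilon_A^{-q-1}\le16m_A$. Comparing with $(\epsilon_A,2\epsilon_A/\sigma)$ then gives $\epsilon_B/\epsilon_A\le2/\sigma+64\sigma^{q+1}m_A/m_B$. Taking $\sigma=\frac14(m_B/m_A)^{1/(q+2)}$ yields
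$$\epsilon_B/\epsilon_A\le12\,(m_A/m_B)^{1/(q+2)}.$$
So a benchmark lowers the exponent $1/(q+1)$ of [7] for every such learner.

### A.2 Deferred Proofs

For a label $Y\sim\pi$ and $\eta\ge0$, let
$$G(\pi,\eta)=\inf_S\,[\,I(S;Y)+\eta\,U(Y\mid S)\,].$$
This is concave in $\eta$. For every finitely supported distribution $Q$ on predictions,
$$E_{y\sim\pi}\big[-\ln E_{a\sim Q}\,e^{-\eta\ell(a,y)}\big]\ge G(\pi,\eta). \tag{5}$$
To see this, draw $S$ given $Y=y$ from $Q_y(a)\propto Q(a)e^{-\eta\ell(a,y)}$. The left side equals $E\,\mathrm{KL}(Q_Y\|Q)+\eta E\ell(S,Y)$, which is at least $I(S;Y)+\eta U(Y\mid S)$.

**Lemma 2.** *Let $p\in[0,1]$, $d,r\ge0$ and $v\le\bar u$. If $\phi<\inf_{u(P)\ge v}[pI_P(d)+(1-p)I_P(r)]$, then there are $\eta,\eta',\nu\ge0$ such that, for every $\pi$,*
$$p\,[G(\pi,\eta)-\eta d]+(1-p)\,[G(\pi,\eta')-\eta'r]\ \ge\ \phi+\nu\,(U(\pi)-v).$$

*Proof.* Let $\Gamma$ be the set of vectors
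$$\big(pI(S;Y)+(1-p)I(S';Y),\ \ U(Y\mid S),\ \ U(Y\mid S'),\ \ U(\pi)\big)$$
over all $\pi$ and all signals $S,S'$. A signal is a distribution over posteriors. So the triples $(\pi,H(Y\mid S),U(Y\mid S))$ form the convex hull of the compact set $\{(\pi',H(\pi'),U(\pi'))\}$, and it follows that $\Gamma$ is compact.

Each point of the convex hull of $\Gamma$ is realized by a source with two signals, by letting $Z$ index the components. The hull is therefore disjoint from $\{x_1\le\phi,\ x_2\le d,\ x_3\le r,\ x_4\ge v\}$. Strict separation gives nonnegative coefficients with
$$\nu_0(x_1-\phi)+\nu_1(x_2-d)+\nu_2(x_3-r)+\nu(v-x_4)>0\quad\text{on }\Gamma.$$
Taking $U(\pi)=\bar u$ and $S=S'=Y$ shows that $\nu_0>0$, so we normalize $\nu_0=1$. If $p=0$, taking $S=Y$ shows that the inequality still holds with $\nu_1=0$. Likewise we may take $\nu_2=0$ if $p=1$. Write $\nu_1=p\eta$ and $\nu_2=(1-p)\eta'$, and take the infimum over $S$ and $S'$. □

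***Proof of Theorem 1, sufficiency.*** Fix $p$ satisfying (3), and fix $\alpha>0$. We achieve excess errors $\epsilon_g+2\alpha$ with budget $(B+\alpha)b$, which suffices because $\alpha$ is arbitrary. Implied constants do not depend on $b$, $\mathcal H$ or the distributions.

*Parameters.* Call the numbers $\bar u,\bar u-\alpha,\bar u-2\alpha,\dots$ *levels*. For each group $h$ and level $v>l_h+\epsilon_h$, put
$$d=\min\{v-\epsilon_h,r_h\},\qquad\phi_h=\frac{c_h}{B+\alpha/2}.$$
Every source with $u(P)\ge v$ is admissible in (2) and satisfies $I_P(d)\ge I_P(\min\{u(P)-\epsilon_h,r_h\})$. By (3), Lemma 2 applies to $(p_h,d,r_h,v,\phi_h)$. Fix the resulting triple $(\eta,\eta',\nu)$. There are finitely many such triples.

*The policy.* For each group $g$ we maintain:

- a level $v_g$, initially $\bar u$;
- a stored model, initially one with risk at most $\bar u$;
- weights $W_g(f)$ on $\mathcal H$, initially $1$, and the score $z_g=-\ln\big(|\mathcal H|^{-1}\sum_fW_g(f)\big)$.

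Group $g$ is *live* while $v_g>l_g+\epsilon_g$ and $z_g\le b+b^{2/3}$. When either condition fails, it retires permanently and receives its stored model. While some group is live, we repeat the following round.

1. Let $\lambda_g\propto e^{-z_g/\sqrt b}$ be a probability vector on the live groups. Choose a live $h$ with $\lambda_h\ge p_h$, which exists because the live $p_g$ sum to at most $1$. Take the parameters $d,\eta,\eta',\nu$ of $(h,v_h)$.
2. For live $g\ne h$, set $\eta_g=\eta'$ and $d_g=r_h$. Set $\eta_h=\big(p_h\eta+(\lambda_h-p_h)\eta'\big)/\lambda_h$ and $d_h=d$.
3. Buy an example $(x,y)$ from $h$. For each live $g$, multiply $W_g(f)$ by $\exp(-\eta_g[\ell(f(x),y)-d_g])$.

Let $\Delta_g(x,y)$ be the resulting change in $z_g$. It is uniformly bounded, since $\eta_h$ lies between $\eta$ and $\eta'$. For fixed $x$ and any $\pi$, inequality (5) gives $E_{y\sim\pi}\Delta_g\ge G(\pi,\eta_g)-\eta_gd_g$. Concavity of $G$, the bound $d\le r_h$, and Lemma 2 then give
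$$E_{y\sim\pi}\sum_g\lambda_g\Delta_g\ \ge\ p_h[G(\pi,\eta)-\eta d]+(1-p_h)[G(\pi,\eta')-\eta'r_h]\ \ge\ \phi_h+\nu(U(\pi)-v_h).$$
Apply the minimax theorem at each $x$. We obtain a randomized model $F$, determined before the purchase, such that
$$\sum_g\lambda_g\Delta_g(x,y)\ \ge\ \phi_h+\nu\,[\ell(F(x),y)-v_h]\qquad\text{for all }x,y. \tag{6}$$
Here the loss of a randomized prediction means its expected loss. The round ends with one more step.

4. Divide the purchases from $h$ into consecutive blocks of $n=\lceil\sqrt b\rceil$. If a block has just ended and its models $F$ had average observed loss below $v_h$, store their uniform mixture for $h$ and lower $v_h$ by $\alpha$.

*Spending.* Let $\Phi=-\sqrt b\,\ln\sum_{g\text{ live}}e^{-z_g/\sqrt b}$. Initially $\Phi\ge-\sqrt b\ln k$, and retirements only increase it. Each weight update changes $\Phi$ by
$$-\sqrt b\,\ln\sum_g\lambda_ge^{-\Delta_g/\sqrt b}\ \ge\ \sum_g\lambda_g\Delta_g-O(b^{-1/2}).$$
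Just after an update, and before any retirement, $\Phi\le\min_{g\text{ live}}z_g\le b+b^{2/3}+O(1)$.

Now sum (6) over the first $T$ rounds. Its last term has a nonnegative sum on each completed block that did not lower a level. There are $O(1)$ other blocks, each contributing at least $-O(\sqrt b)$. Writing $h_t$ for the group sampled in round $t$, we get
$$\sum_{t\le T}\Big(\frac{c_{h_t}}{B+\alpha/2}-O(b^{-1/2})\Big)\le b+O(b^{2/3}).$$
For large $b$, the policy therefore stops after $O(b)$ rounds and spends at most $(B+\alpha)b$ on every run.

*Accuracy.* By Azuma's inequality and a union bound, the following hold with probability $1-o(1)$.

- In every completed block, the average risk of the models $F$ exceeds their average observed loss by at most $\alpha$. Hence the stored model of $g$ always has risk at most $v_g+2\alpha$.
- For every $g$, the martingale $\sum_t\eta_{g,t}[\ell(f^*(x_t),y_t)-R_{h_t}(f^*)]$, summed over the rounds in which $g$ is live, never exceeds $b^{2/3}$.

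We claim that $R_g(f^*)\ge v_g-\epsilon_g$ when $g$ retires. Suppose not. Then $v_g>l_g+\epsilon_g$, so $g$ retired because $z_g>b+b^{2/3}$.

In every round in which $g$ was live, we had $R_{h_t}(f^*)\le d_{g,t}$. For $h_t\ne g$ this is the benchmark. For $h_t=g$ it follows from the benchmark and our supposition, because levels only decrease. Thus $\ln W_g(f^*)\ge-b^{2/3}$, and so $z_g\le\ln|\mathcal H|+b^{2/3}\le b+b^{2/3}$. This is a contradiction.

The claim shows that the stored model has excess error at most $\epsilon_g+2\alpha$. □

***Proof of Theorem 1, necessity.*** Suppose no $p$ satisfies (3).

*Choosing the sources.* The function $\Psi_g(\cdot,\epsilon_g)$ is an infimum of nondecreasing affine functions. So the values of $p_g$ that satisfy (3) form either the empty set or an interval $[p_g^*,1]$. If one of these sets is empty, let $p$ be the unit vector at that group. Otherwise $\sum_gp_g^*>1$, and we let $p=p^*/\sum_gp_g^*$. In both cases, $B\Psi_h(p_h,\epsilon_h)<c_h$ for every $h$ in the support $\mathcal T$ of $p$.

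For each $h\in\mathcal T$, choose a source $P_h$ witnessing this inequality, and put $u_h=u(P_h)>l_h+\epsilon_h$. By continuity of $I_{P_h}$, for small $\alpha>0$ there are two signals, the *own* signal and the *cross* signal, with the following properties. Their risks $U(Y\mid Z,S)$ are respectively
$$\min\{u_h-\epsilon_h-3\alpha,\,r_h\}\qquad\text{and}\qquad\min\{u_h,r_h\},$$
both of which lie in $[l_h,r_h]$. Their conditional informations $I_h^1$ and $I_h^0$ satisfy
$$(B+\alpha)\,[\,p_hI_h^1+(1-p_h)I_h^0\,]\le(1-2\alpha)\,c_h. \tag{7}$$
The risks can be matched exactly, because randomly erasing a signal raises its risk continuously to $u_h$ without raising its information.

*The instances.* A feature is a list of $\lfloor e^b\rfloor$ predictions, and hypothesis $j$ outputs the $j$th. Assign disjoint sets of $N=\lfloor e^b/k\rfloor$ hypotheses to the groups in $\mathcal T$. The remaining coordinates copy one of the assigned ones.

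To generate an example from $h\in\mathcal T$, first draw $Z$ from $P_h$. Given $Z$, draw independent signals $S_j$, one per assigned hypothesis. Use the own signal if $j$ is assigned to $h$, and the cross signal otherwise. Coordinate $j$ is the optimal prediction given $(Z,S_j)$. The label depends on the scenario:

- under the reference law $\mathbb P_0$, draw $Y$ from its law given $Z$;
- under scenario $\mathbb P_j$, draw $Y$ from its law given $(Z,S_j)$.

For $h\notin\mathcal T$, every scenario uses the same label law $\pi$ with $U(\pi)=l_h$, and all coordinates equal its optimal prediction.

In scenario $j$, hypothesis $j$ is Bayes optimal for every group and all benchmarks hold. The law $\mathbb P_0$ need not respect the benchmarks. We let the policy observe $Z$ and all the signals, which can only help it.

*Some group receives too little evidence.* Fix a policy that spends at most $(B+\alpha)b$, and so buys $O(b)$ examples. If it has bought $n_h$ examples from each group $h$, define for $g\in\mathcal T$
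$$J_g=n_gI_g^1+\sum_{h\in\mathcal T\setminus\{g\}}n_hI_h^0 .$$
By (7), $\sum_gp_gJ_g\le(1-2\alpha)b$ on every run. Hence there is a group $g$ for which the event $\mathcal E=\{\text{the final }J_g\le(1-2\alpha)b\}$ has $\mathbb P_0(\mathcal E)\ge1/k$. From now on, $j$ ranges over the $N$ hypotheses assigned to this $g$.

*The scenarios resemble the reference law.* The likelihood ratio of one example is $\xi_j=P(Y\mid Z,S_j)/P(Y\mid Z)$, or $1$ for groups outside $\mathcal T$. It is at most a constant $K$. Under $\mathbb P_0$, given $(Z,Y)$, the $\xi_j$ are independent with mean $1$.

Let $L_j$ be the running product of these ratios, frozen once it exceeds $e^{(1-\alpha)b}$, and let $\mathcal F_j$ be the event that it freezes. Then $L_j\le\Lambda:=Ke^{(1-\alpha)b}=o(N)$. Under $\mathbb P_0$, both $L_j$ and $L_jL_{j'}$ for $j\ne j'$ are martingales of mean $1$, however the policy chooses groups. The final values are therefore uncorrelated, and their average $\bar L$ has variance at most $\Lambda/N$. Hence
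$$E_0[\bar L;\mathcal E]\ge1/k-o(1). \tag{8}$$

On $\mathcal E\cap\mathcal F_j$, freezing occurs at a time when $J_g\le(1-2\alpha)b$. Changing measure at that time bounds $E_0[L_j;\mathcal E\cap\mathcal F_j]$ by the $\mathbb P_j$-probability that the running value of $\sum_t\ln\xi_{j,t}-J_g$ ever exceeds $\alpha b$. Under $\mathbb P_j$, this process is a martingale with $O(b)$ bounded increments. Azuma's inequality gives, uniformly in $j$,
$$E_0[L_j;\mathcal E\cap\mathcal F_j]=o(1). \tag{9}$$

*One model succeeds in few scenarios.* Fix a model $f$ for group $g$. Its risk under the reference law is at least $u_g$. Its risk in scenario $j$ differs from the reference risk by $E_0[\ell(f(x),Y)(\xi_j-1)]$. The functions $\xi_j-1$ are orthogonal, with squared norms at most $K$, and the loss is bounded. By Bessel's inequality, $f$ has risk below $u_g-\alpha$ in only $O(1)$ scenarios. In every other scenario, its excess error is at least $\epsilon_g+2\alpha$.

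Let $\mathcal G_j$ be the event that the output for $g$ has excess error at most $\epsilon_g+\alpha$ in scenario $j$. Only $O(1)$ of these events hold on any run. Outside $\mathcal F_j$, the variable $L_j$ is the true likelihood ratio. So (8) and (9) give
$$\frac1N\sum_j\mathbb P_j(\mathcal G_j^c)\ \ge\ \frac1N\sum_jE_0\big[L_j;\ \mathcal E\setminus(\mathcal F_j\cup\mathcal G_j)\big]\ \ge\ \frac1k-o(1)-O\Big(\frac\Lambda N\Big).$$
For large $b$ this exceeds $\delta$, so $\epsilon$ is not attainable. □

***Proof of Corollary 1.*** Groups with no admissible source impose no constraint and have $C_g=0$. For the others, if $r_g=\bar u$ then $I_P(r_g)=0$, so (3) reads $Bp_g\ge C_g(\epsilon_g)$. If $l_g=r_g$, every admissible source has $u(P)-\epsilon_g>r_g$, so $\Psi_g$ does not depend on $p$. □

***Proof of Theorem 2.*** A source admissible at $\epsilon$ remains admissible at slightly larger values, and its term in (2) varies continuously. Hence $\Psi_g(1,\cdot)$ is right-continuous, and the minimum defining $e_g=e_g(B)$ exists. The lower bound follows from $\Psi_g(p,\epsilon)\le\Psi_g(1,\epsilon)$.

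Any source admissible at $e_g+w_g$ has $u(P)>r_g+e_g$. It is therefore admissible at $e_g$, with $\min\{u(P)-e_g,r_g\}=r_g$. This gives
$$\Psi_g(0,\,e_g+w_g)\ge\Psi_g(1,e_g)\ge c_g/B. \tag{10}$$
So replacing $\epsilon_g$ by $\min\{\epsilon_g,e_g+w_g\}$ preserves (3), with the same $p$ and $B$. This proves the upper bound.

With strictly decreasing demand, the replacement strictly raises profit whenever it changes $\epsilon$, whatever the rivals do. In equilibrium it must therefore change $\epsilon$ with probability zero. □

***Proof of Lemma 1.*** (a) Let $d\le u$, and let $S$ satisfy $U(Y\mid Z,S)\le d$. Given $(Z,Y)$, and independently of $S$, set $V=1$ with probability $\min_yP(y\mid Z)/P(Y\mid Z)$, and $V=0$ otherwise. Then $\Pr(V=1)=2u$, and $Y$ is uniform given $Z$ and $V=1$. Given $V=1$, the optimal rule based on $(Z,S)$ errs with probability at most $d/(2u)$. Fano's inequality yields
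$$I(S;Y\mid Z)=I(S;Y,V\mid Z)\ge I(S;Y\mid Z,V)\ge2u\,[\ln2-H(d/(2u))].$$
Equality holds for the source whose label is a fair coin in a context of probability $2u$ and is constant otherwise, with a symmetric noisy signal in the first context. Finally, convexity of $\kappa$ shows that $2u\,\kappa(\epsilon/(2u))$ is smallest at $u=\frac12$.

(b) Let $a$ be the optimal prediction given $(Z,S)$, and let $\bar a=E[a\mid Z]$. The ratio $a(Y)/\bar a(Y)$ has mean $1$ when $S$ and $Y$ are drawn independently given $Z$. The variational formula for relative entropy gives
$$I(S;Y\mid Z)\ge E\ln\frac{a(Y)}{\bar a(Y)}\ge u(P)-U(Y\mid Z,S).$$
Thus $I_P(d)\ge(u(P)-d)_+$, which proves the lower bound on $\Psi_g$.

For equality, note that $U(\pi)=H(\pi)+\ln(1-\tau)$ on $[\tau,1-\tau]$. Take $Z$ constant and $\pi\le\frac12$ with $U(\pi)=u$. For $U(\tau)\le d\le u$, split $\pi$ into posteriors $\pi'$ and $1-\pi'$ with $U(\pi')=d$. This signal has information $u-d$. Now let $u$ decrease to $l_g+\epsilon$. □

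***Proof of Theorem 3.*** (1) Starting from the optimum $(B,p,\epsilon^M)$, add $t=\sqrt{m_gc}$ to the budget and use the vector $(Bp+t\mathbf 1_g)/(B+t)$. Neither $Bp_h$ nor $B(1-p_h)$ decreases for any $h$, so the other guarantees remain attainable. Group $g$ can now be guaranteed $c/t$. Optimality gives $m_g\epsilon_g^M\le m_gc/t+t=2m_g\epsilon^0_g$.

(2) By part 1, every $\epsilon_g^M\le w$. Lemma 1 then gives $B\ge\sum_gc/\epsilon^M_g$. The unique minimizer of $\sum_g(m_g\epsilon_g+c/\epsilon_g)$ is $\epsilon^0$, and it is attainable with budget $\sum_gc/\epsilon_g^0$.

(3) The stated choice satisfies (4) with $p_1=1$ and $e=e_0$. Its objective value is $2me_0+(m-m_1)w<\frac52me_0$. Any interior choice has value at least $me+c/e$, which is at least $\frac52me_0$ if $e\le e_0/2$. So $e>w$ at the optimum, and the minimum in (4) is its second term. The objective is then at least $me+c/e+w\sum_gm_g(1-p_g)$, with equality only if (4) is tight. This is minimized only at $e=e_0$ and, when $w>0$, at $p_1=1$. □

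***Proof of Theorem 4.*** A firm can offer the free guarantees with an arbitrarily small budget, so a best response has nonnegative profit. Hence $B_i\le\sum_g\mu_g$ and $e=c/B_i\ge w$. By (4) and strictly decreasing demand, $\epsilon_{gi}=e+(1-p_g)w$ for some probability vector $p$, and every such vector is attainable.

The rivals' guarantees are positive by Lemma 1. So the firm's share has the form $(1+K\epsilon_{gi}^{\rho_g})^{-1}$ with $K>0$. This is strictly convex for $\rho_g\le1$, and remains so after averaging over the rivals' choices. For $w>0$, revenue is therefore strictly convex in $p$ and is maximized only at vertices. For $w=0$ the claim is immediate. □

***Proof of Theorem 5.*** (1) At any budget, all guarantees are at least the common value $e(B)$. By (10), the constant vector $e(B)+w$ is attainable with the same budget. Switching to it loses at most $mw$.

(2) Condition (3) reads $B\,[p_g\chi+(1-p_g)(\chi-w)_+]\ge c$ for all $g$. The left side is nondecreasing in $p_g$, so the uniform $p$ is optimal.

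(3) By Theorem 3, the unregulated guarantees are $e_0$ for group 1 and $e_0+w\le\sqrt2\,e_0$ for the others. With vacuous benchmarks, the cost is $\sum_gc/\epsilon_g$. Without a mandate, the firm then chooses $\epsilon_1^0\ge e_0$ and, since $m_g\le m/2$ for $g\ge2$, it chooses $\epsilon_g^0\ge\sqrt2\,e_0$ for the others. With the mandate, it minimizes $m\epsilon+kc/\epsilon$ and chooses $\sqrt k\,e_0\ge\sqrt2\,e_0$ for every group. Both of these choices remain attainable with the finer benchmarks, so profit cannot fall. □
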